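\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[width=14.5cm]{geometry}

\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\divkl}{KL}
\DeclareMathOperator{\len}{len}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{The area parameter of Gibbsian T-tessellations\\
cannot be estimated consistently on long thin rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ki\^eu and Adamczyk-Chauvat have introduced a pseudolikelihood for Gibbs
models of T-tessellations. Their simulations on squares suggest that its
maximum becomes more accurate as the domain grows. One of their test cases is
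the area model, which penalizes the sum of squared cell areas.

This report shows that no consistency theorem holds for the area model on
general growing domains, whatever the estimator. Consider an $\ell\times w$
rectangle with $1\le w\le\sqrt{\ell}/(\log\ell)^2$, and parameters in a fixed
bounded set. The Kullback-Leibler divergence between the area model and the
same model without penalty is $O(w^4(\log\ell)^6/\ell^2)$, which tends to zero
as $\ell\to\infty$. Hence the area parameter has no consistent estimator,
although the rectangles may increase to the whole plane and the number of cells
is exponential in $\ell$. Squares are not covered.

The proof evaluates, on these rectangles, the logarithm of the normalizing
constant of the completely random T-tessellation with a relative error
$O(\log\ell/\ell)$.
\end{abstract}

\tableofcontents

\section{Introduction}

Gibbsian T-tessellations were proposed in \cite{kams} as models for planar
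patterns such as agricultural plots. They are defined by densities with respect
to a reference model, the completely random T-tessellation (CRTT). Kahn
\cite{kahn} proved that the normalizing constant of the CRTT is finite. In
contrast with the earlier model of Arak, Clifford and Surgailis \cite{acs}, no
formula for this constant is available. This led Ki\^eu and Adamczyk-Chauvat
\cite{pseudo} to a pseudolikelihood, whose mean they proved to be maximal only
at the true parameter. They simulated three models on squares of three sizes,
saw the estimation error fall with the size, and asked for an asymptotic theory.
One of the three models is the area model. Its statistic, the sum of squared
cell areas, has since been used in fitting real landscapes \cite{landscape}.

For Gibbs point processes the expected theory exists. In a large class of
locally stable models with finite range, the maximum pseudolikelihood estimator
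is consistent and its error is of order $|D|^{-1/2}$, where $|D|$ is the area of
the domain \cite{bcd}. The aim of this report is to give a lower bound showing
that the area model can behave in the opposite way. On rectangles of length
$\ell$ and width between $1$ and $\sqrt{\ell}/(\log\ell)^2$, the \emph{total}
Fisher information on the area parameter tends to zero as $\ell\to\infty$, and
no estimator is consistent. Neither a better contrast nor exact maximum
likelihood can repair this.

The reason is that the CRTT fills such a rectangle with exponentially many long,
almost parallel segments joined by very short ones. The cells are then so small
that the penalty has nothing to act on. Proving that there are many cells is not
enough, since a single remaining cell of unit area would keep the statistic away
from zero. Such cells are ruled out by matching upper and lower bounds on the
normalizing constant, including the contribution of the places where the long
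segments end.

The closest earlier work is \cite{kahn}. Its enumeration bound gives
$\log\log Z\le\ell^{1+o(1)}$ for the normalizing constant $Z$, whereas an
asymptotic equivalent of $\log Z$ itself is obtained here. Our lower bound
develops the grid of long horizontal and short vertical segments in
\cite[Section 5]{kahn}. Building a tessellation by a sweep goes back to
\cite{acs} and is also used in \cite{kahn}. One counting lemma adapts a deletion
argument of Santos and Seidel \cite{santos}, which was applied to rectangulations
in \cite{abp}. Related statistical phenomena are known in discrete models, namely
the degeneracy of unstable exponential families \cite{schweinberger} and the
impossibility of consistent estimation in some mean-field Ising models
\cite{bm}.

The results are stated in Section \ref{sec:model}. Section \ref{sec:constant} is
devoted to the normalizing constant. Section \ref{sec:areas} deduces a bound on
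cell areas and completes the proofs.

Appendix \ref{sec:layouts} counts the ways of completing segments through
prescribed points. Appendix \ref{sec:order} provides an exponential moment for
uniform order statistics. Both are used in Section \ref{sec:upper}.

\section{The area model on long rectangles}
\label{sec:model}

\subsection{Gibbsian T-tessellations}

Let $D$ be a convex polygon. A T-tessellation $T$ of $D$ is a finite family of
segments that divides $D$ into convex cells, with the following properties. No
two segments cross, are aligned or share an end. Each end lies on $\partial D$
or in the relative interior of another segment. The sides of $D$ are not counted
as segments. We write $n(T)$ for the number of segments, so that there are
$n(T)+1$ cells. The total length of the segments is $\len(T)$ and the sum of the
squared cell areas is $a^2(T)$. A split is the division of one cell by a line.

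Let $\Lambda$ be the motion-invariant measure on lines that gives mass $x$ to
the lines hitting a segment of length $x$. For a line with direction
$\phi\in(0,\pi)$ and signed distance $\rho$ to the origin, or with equation
$y=\alpha+\beta x$,
\begin{equation}\label{eq:lines}
  d\Lambda=\tfrac12\,d\rho\,d\phi=\tfrac12(1+\beta^2)^{-3/2}\,d\alpha\,d\beta .
\end{equation}
The mass of the lines hitting a convex set is half its perimeter. Let
$\mathcal{T}(L)$ be the set of T-tessellations with exactly one segment on each
line of the pattern $L$, and no other segment. Define a measure $\nu$ by
\begin{equation*}
  \int F\,d\nu=\sum_{n\ge0}\frac1{n!}\int
  \sum_{T\in\mathcal{T}(\{l_1,\ldots,l_n\})}F(T)\;
  \Lambda(dl_1)\cdots\Lambda(dl_n).
\end{equation*}

\begin{definition}
The area model with parameter $\theta=(\theta_1,\theta_2)\in\mathbb{R}^2$ is
\begin{equation*}
  P_\theta(dT)\propto\kappa^{n(T)}\exp\left(-\theta_2a^2(T)\right)\nu(dT),
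  \qquad \kappa=\frac{2e^{\theta_1}}{\pi}.
\end{equation*}
The CRTT is the case $\theta_2=0$. Its normalizing constant is
$Z=\int\kappa^{n(T)}\nu(dT)$.
\end{definition}

This is the model of \cite[Example 2]{pseudo}, where the line measure is
$2\Lambda/\pi$. It is well defined by \cite[Theorem 2.2]{kahn}. It is
identifiable on every domain, because $n$ and $a^2$ satisfy no affine relation.
As in \cite{pseudo}, the whole tessellation of $D$ is observed.

\subsection{A lower bound for all estimators}

\begin{condition}\label{cond:domain}
The domain is $D=[0,\ell]\times[0,w]$ with $1\le w\le\sqrt{\ell}/(\log\ell)^2$.
\end{condition}

For instance one may take $w=\ell^{1/4}$. Once centred, these rectangles increase
to the plane and their ratio of perimeter to area tends to zero. Put
\begin{equation}\label{eq:zeta}
  \zeta=\frac{w^2(\log\ell)^3}{\ell},\qquad
  M=e\,w\sqrt{\frac{\kappa}{2\ell}}\;e^{\kappa\ell/2}.
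\end{equation}
Under Condition \ref{cond:domain} we have $\zeta\le1/\log\ell$. With
$\divkl(P,Q)=\int\log(dP/dQ)\,dP$, the main result is the following.

\begin{proposition}\label{prop:main}
For every $B>0$ there are constants $C$ and $\ell_0$ such that, if Condition
\ref{cond:domain} holds, $\ell\ge\ell_0$ and $\theta\in[-B,B]^2$, then
\begin{equation*}
  \divkl\left(P_\theta,P_{(\theta_1,0)}\right)\le C\zeta^2,\qquad
  \var_\theta a^2(\mathbf{T})\le C\zeta^2 .
\end{equation*}
The same bounds hold when the energy $\theta_2a^2$ is replaced by any measurable
function $H$ with $|H|\le Ba^2$.
\end{proposition}

The variance above is the Fisher information on $\theta_2$ when $\theta_1$ is
known.

\begin{corollary}\label{cor:estimation}
Under the assumptions of Proposition \ref{prop:main}, let
$\theta,\theta'\in[-B,B]^2$ have the same first coordinate and put
$\varepsilon=|\theta_2-\theta_2'|/2$. Every estimator $\hat\theta_2$ computed
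from $N$ independent tessellations of $D$ satisfies
\begin{equation*}
  P_\theta^{\otimes N}\left(|\hat\theta_2-\theta_2|<\varepsilon\right)+
  P_{\theta'}^{\otimes N}\left(|\hat\theta_2-\theta_2'|<\varepsilon\right)
  \le1+C\sqrt{N}\,\zeta,
\end{equation*}
where $C$ depends only on $B$. In particular, fix $\theta_1$ and $N$ and let
$\ell\to\infty$ under Condition \ref{cond:domain}. Then no sequence of
estimators is consistent at two different values of $\theta_2$.
\end{corollary}

\begin{proof}
By additivity of the divergence and Pinsker's inequality, both product measures
are within $O(\sqrt N\zeta)$ of $P_{(\theta_1,0)}^{\otimes N}$ in total
variation. The two events are disjoint.
\end{proof}

The failure is not due to a lack of cells.

\begin{proposition}\label{prop:constant}
Let $\ell\to\infty$ under Condition \ref{cond:domain}. Uniformly for $\theta$ in
a bounded set,
\begin{equation*}
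  \log Z=2M\left(1+O\left(\frac{\log\ell}{\ell}\right)\right),\qquad
  \frac{n(\mathbf{T})}{\kappa\ell M}\to1\quad\text{in $P_\theta$-probability}.
\end{equation*}
\end{proposition}

Thus on these rectangles the other parameter $\theta_1$ has the consistent
estimator $\log(\pi\ell^{-1}\log n(\mathbf{T}))$.

\begin{example}
In \cite[Section 2.6]{pseudo}, a CRTT fitted to a real landscape is found to
produce too many cells. Proposition \ref{prop:constant} shows how large this
excess can be. Take integers $\ell$ and $w$ satisfying Condition
\ref{cond:domain}. Let the data be a brick wall with $w$ rows of height one, each
row having $\ell$ vertical joints at unit spacing, and no two joints being
aligned. The pseudolikelihood estimate of $e^{\theta_1}$ is $\pi$ times the number
of segments on which no other ends, divided by the sum of the cell perimeters
\cite[Example 1]{pseudo}. Here it equals $\pi\ell w/(4\ell w+2w)$, so that the
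fitted $\kappa$ tends to $1/2$. The data have $(\ell+1)w$ cells, while the fitted
model typically has $\exp((1+o(1))\ell/4)$.
\end{example}

\subsection{Conventions for the proofs}
\label{sec:conventions}

Dilation by $\kappa$ turns $P_\theta$ into the area model on $\kappa D$ with
$\kappa$ replaced by $1$ and $\theta_2$ by $\kappa^{-4}\theta_2$. It preserves $Z$
and $M$, and changes $\zeta$ by a bounded factor when $\theta_1$ is bounded. So
from now on $\kappa=1$, $\ell$ is large enough, and Condition \ref{cond:domain}
is relaxed to
\begin{equation}\label{eq:range}
  1/\ell\le w\le\sqrt{\ell}/(\log\ell)^{3/2}.
\end{equation}
Then $\zeta\le1$ and $M\ge\ell^{-3/2}e^{\ell/2}$. The CRTT is $\mu=\nu/Z$. The
letter $C$ denotes absolute constants whose value may change.

Lines are always in general position, which excludes only a $\nu$-null set. In
particular no line is vertical, no three lines meet, no two meet on $\partial D$,
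and distinct crossing points have distinct abscissae.

Masses are bounded by coding. Summing over the divisions of a line pattern into
labelled classes and integrating with respect to $\sum_n\Lambda^n/n!$ is the same
as integrating over each class separately. Hence, if tessellations are coded
injectively by their lines, sorted into classes and supplied with discrete marks,
their $\nu$-mass is at most the mass of all codes. An injective construction of
tessellations from codes gives the reverse inequality.

\section{The normalizing constant}
\label{sec:constant}

\subsection{Lower bound}

\begin{proposition}\label{prop:lower}
Under \eqref{eq:range} and for large $\ell$, $\log Z\ge2M-M/\ell$.
\end{proposition}

\begin{proof}
Put $k=\lceil\ell^2\rceil$, $p=\lceil k\ell/2\rceil$ and $Q=\lfloor M/k\rfloor$.
Divide $D$ into $Q$ horizontal lanes of height
$\eta=w/Q\le\ell^3e^{-\ell/2}$. In each lane choose $k$ lines that stay in the
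lane and do not meet for $0\le x\le\ell$. This means that their heights at $x=0$
and at $x=\ell$ lie in the lane and are in the same order. By \eqref{eq:lines}
these choices have mass at least
\begin{equation*}
  \frac12\left(\frac{\eta^2}{2\ell}\right)^k\frac{1}{(k!)^2}.
\end{equation*}
Draw the lowest line of each lane across the whole of $D$. The region between
this chord and the next one, or the top of $D$, is called a compartment. Its
height is at most $2\eta$, and the other $k-1$ lines divide it into $k$ strips.

For the right half of a compartment, choose $p$ transversal lines crossing the
bottom of its lane at abscissae in $[\ell/2,\ell]$. Require that
$|\cot\phi|\le\eta^{-1/2}$ for each of them, and that the abscissae be more than
$4\sqrt\eta$ away from each other, from $\ell/2$ and from $\ell$. The transversals
then cross the half compartment without meeting in it. The requirements exclude a
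fraction $O(p^2\sqrt\eta)$ of the choices. So the remaining mass is at least
$\frac12(\ell/2)^p/p!$.

Now draw the $k-1$ lines rightwards from $x=\ell/2$. At each transversal, select
one or more consecutive strips, draw the transversal across them, and end on it
the lines that separate them. Lines that are never ended run to $\partial D$. If
there are $j$ strips before a step and $1\le j'\le j$, exactly $j'$ selections
leave $j'$ strips. The number of outcomes is therefore
\begin{equation*}
  \sum_{k\ge j_1\ge\cdots\ge j_p\ge1}j_1\cdots j_p .
\end{equation*}
This is the coefficient of $x^p$ in $\prod_{j\le k}(1-jx)^{-1}$, that is, the
number of partitions of $k+p$ objects into $k$ blocks
\cite[Section 1.9]{stanley}. Counting surjections by a union bound shows that it
is at least
\begin{equation*}
  \frac{k^{k+p}}{k!}\left(1-ke^{-p/k}\right)\ge\frac{k^{k+p}}{2\,k!}.
\end{equation*}
By Stirling's formula, the half compartment contributes at least
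\begin{equation*}
  \frac14\,\frac{k^k}{k!}\,\frac{(k\ell/2)^p}{p!}\ge\ell^{-C}e^{k+k\ell/2}.
\end{equation*}

Do the same in the left half, and in every compartment. The result is a
T-tessellation from which all the choices can be read. Since
$\eta^2e^{\ell+2}/(2\ell)=(M/Q)^2\ge k^2$, each compartment contributes at least
$\ell^{-C}k^{2k}/(k!)^2$, which is at least $\ell^{-C}e^{2k}$ for a larger $C$.
Hence $\log Z\ge Q(2k-C\log\ell)\ge2M-M/\ell$.
\end{proof}

\subsection{Rails, defects and stops}
\label{sec:rails}

The upper bound has to account for all T-tessellations. We sort their segments
into those that resemble the construction above and the others. Put
\begin{equation*}
  r=50\log\ell,\qquad\delta=\ell^{-9},\qquad
  t_0=(\log\ell)^{3/2}/\sqrt{\ell}.
\end{equation*}

\begin{definition}
A segment is a \emph{rail} if it meets both lines $x=r$ and $x=\ell-r$. It is
\emph{short} if its length is less than $\delta$. Any other segment is a
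\emph{stray}. A short segment receives the first of the following names that
applies:
\begin{itemize}
\item \emph{clustered}, if it touches another short segment;
\item a \emph{cap}, if a stray ends on it;
\item a \emph{stop}, if a rail ends on it;
\item \emph{free}, otherwise.
\end{itemize}
Strays, clustered segments and caps are called \emph{defects}.
\end{definition}

Number the rails $1,\ldots,m$ from bottom to top. Let $y_i$ and $z_i$ be the
heights of rail $i$ at $x=r$ and $x=\ell-r$, with $y_0=z_0=0$ and
$y_{m+1}=z_{m+1}=w$. The largest slope and the irregularity of the spacings are
measured by
\begin{equation}\label{eq:b:S}
\begin{gathered}
  b=\max_i\frac{|z_i-y_i|}{\ell-2r},\qquad S=\sum_{i=0}^mS_i,\\
  S_i=\left(\frac{m(y_{i+1}-y_i)}{w}-\log\ell\right)_{+}+
      \left(\frac{m(z_{i+1}-z_i)}{w}-\log\ell\right)_{+}.
\end{gathered}
\end{equation}
Rail $j$ is \emph{tangled on the right} if $i\le j\le k$ for some rails $i<k$
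whose lines are in reverse order at $x=\ell$. Let $J^+$ be the number of such
rails. Define $J^-$ in the same way at $x=0$, and put $J=J^++J^-$. Note that $b$,
$S$ and $J$ depend only on the lines of the rails.

Let the ends of rail $i$ have abscissae $d_i^-$ and $\ell-d_i^+$. Its length is at
most $\ell-d_i^--d_i^++\ell b^2/2$. A stray has horizontal extent at most
$\ell-r$, hence length at most $\ell-r+1$.

A stop receives only right ends or only left ends of rails. We describe right
stops, the left ones being symmetric. For a right stop $\sigma$, let $i\le k$ be
the first and last rails that end on it, and put
\begin{equation*}
  I(\sigma)=\{i,\ldots,k\},\qquad t(\sigma)=\min(d_i^+,d_k^+).
\end{equation*}

\begin{lemma}\label{lem:nesting}
Let $j\in I(\sigma)$.
\begin{enumerate}
\item[(a)] We have $d_j^+\ge t(\sigma)$.
\item[(b)] If rail $j$ ends on a right stop $\sigma'\ne\sigma$, then
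  $t(\sigma')>t(\sigma)$.
\item[(c)] If rail $j$ crosses the line of $\sigma$ to the right of $x=\ell/2$,
  then it is tangled on the right.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the case $i<j<k$ needs a proof. The right halves of rails $i$ and $k$, the
part of $\sigma$ between their ends and a piece of the line $x=\ell/2$ bound a
simple quadrilateral $K$. Segments do not cross. So the right half of rail $j$
lies in $K$, which gives (a), and the right halves of rails not in $I(\sigma)$ do
not enter $K$.

The relative interior of $\sigma'$ does not meet $\partial K$, and it contains the
end of rail $j$. So it lies inside $K$ and $I(\sigma')\subset I(\sigma)$. Now (b)
follows from (a) and general position.

In case (c), $K$ has points on both sides of the line of $\sigma$. Hence this line
passes between rails $i$ and $k$ at $x=\ell/2$. The lines of both rails cross it
before $x=\ell$, so they are in reverse order at $x=\ell$.
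\end{proof}

A rail that ends on a right stop $\sigma$ is called \emph{deep} if
$t(\sigma)\ge t_0$. Any other rail $j$ is deep if $d_j^+\ge t_0$. By Lemma
\ref{lem:nesting} and since stops are short,
\begin{equation}\label{eq:deep}
  d_j^+\ge t_0\ \text{ if $j$ is deep},\qquad
  d_j^+<t_0+\delta\le2t_0\ \text{ otherwise}.
\end{equation}
A \emph{long run} is a maximal interval of deep rails having at least $\ell^2$
elements. Let $R^+$ be the number of rails in long runs. Define $R^-$ in the same
way on the left, and put $R=R^++R^-$.

The next lemma will give the total weight of the stops. Fix the lines of the
rails, a set $A\subset\{1,\ldots,m\}$ and a number $t_*\ge0$. For a line $l$ and
indices $i\le k$, let $t(l,i,k)$ be $\ell$ minus the larger of the abscissae where
$l$ meets lines $i$ and $k$. A \emph{scheme} on $A$ above $t_*$ is a finite,
possibly empty, sequence of triples $(l_q,i_q,k_q)$, $1\le q\le p$, such that
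\begin{itemize}
\item the indices $i_q\le k_q$ belong to $A$ and to none of the earlier intervals
  $[i_{q'},k_{q'}]$;
\item the numbers $t_q=t(l_q,i_q,k_q)$ satisfy $t_1>\cdots>t_p\ge t_*$.
\end{itemize}
For $j\in A$, let $\tilde d_j$ be $t_q$ for the first $q$ such that
$i_q\le j\le k_q$, and $t_*$ if there is none. The \emph{weight} of the scheme is
$\exp(\delta p-\sum_{j\in A}\tilde d_j)$.

\begin{lemma}\label{lem:schemes}
The weight of the schemes on $A$ above $t_*$, summed over the indices and
integrated over the lines, is at most $\exp(|A|(1+7b+\delta-t_*))$.
\end{lemma}

\begin{proof}
Fix $i$, $k$ and the direction $\phi$ of $l$. The abscissa $x_j$ where $l$ meets
line $j$, of slope $\beta_j$, is an affine function of $\rho$, with
$|d\rho/dx_j|=|\sin\phi-\beta_j\cos\phi|\le\sin\phi+b$. If $\sin\phi>b$, then $x_i$
and $x_k$ vary in the same direction, so their maximum is monotone in $\rho$.
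Otherwise the maximum has at most two monotone branches, with
$|d\rho/dx|\le2b$ on each. So the image of $\Lambda$ under $t(\cdot,i,k)$ has a
density bounded by $\frac12\int_0^\pi(\sin\phi+4b)\,d\phi\le e^{7b}$.

Let $m_0=|A|$, and let $m_q$ be the number of elements of $A$ not covered by the
first $q$ intervals. Then $m_0>m_1>\cdots>m_p\ge0$. Given these numbers, there are
$m_q+1$ choices for $(i_q,k_q)$. With $t_{p+1}=t_*$,
\begin{equation*}
  \sum_{j\in A}\tilde d_j=m_0t_*+\sum_{q=1}^p(m_0-m_q)(t_q-t_{q+1}).
\end{equation*}
Integration over $t_q-t_{q+1}$ gives a factor $1/(m_0-m_q)$. Sum over all subsets
$\{m_1,\ldots,m_p\}$ of $\{0,\ldots,m_0-1\}$. As $p\le m_0$, the total is at most
$\exp(m_0(7b+\delta-t_*))$ times
\begin{equation*}
  \prod_{h=0}^{m_0-1}\left(1+\frac{h+1}{m_0-h}\right)
  =\frac{(m_0+1)^{m_0}}{m_0!}
  =\prod_{h=1}^{m_0}\left(1+\frac1h\right)^h\le e^{m_0}.\qedhere
\end{equation*}
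\end{proof}

\subsection{Upper bound}
\label{sec:upper}

The bound below matches Proposition \ref{prop:lower} even though long runs and
irregular spacings receive an exponential reward. This will show that both are
rare.

\begin{proposition}\label{prop:upper}
Under \eqref{eq:range} and for large $\ell$, we have for every $m\ge0$
\begin{equation*}
  \int_{\{T\text{ has }m\text{ rails}\}}e^{t_0R+S/8}\,d\nu
  \le e^{2M/\ell}\,\frac{M_1^{2m}}{(m!)^2},\qquad
  M_1=M\left(1+\frac{C\log\ell}{\ell}\right).
\end{equation*}
\end{proposition}

\begin{proof}
\emph{Step 1: free segments.} Nothing ends on a free segment, and it touches no
other short segment. Deleting all free segments therefore leaves a T-tessellation
$T'$ with the same rails, defects and stops, and each deleted segment is a split
of $T'$. The splits of $T'$ have total mass $\len(T')+\ell+w$, half the sum of the
cell perimeters. So it suffices to integrate
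\begin{equation*}
  \exp\left(t_0R+S/8+\len(T')+\ell+w\right)
\end{equation*}
over the tessellations $T'$ with $m$ rails and no free segment. We bound
$e^{\len(T')}$ by a factor $e^{\delta}$ for each short segment, a factor
$e^{\ell-r+1}$ for each stray, and the factor
\begin{equation*}
  \exp\Big(m\ell+m\ell b^2/2-\sum_j(d_j^++d_j^-)\Big)
\end{equation*}
for the rails.

\emph{Step 2: a partial code.} We record the lines of $T'$ as follows, making all
choices by a fixed measurable rule. The record also determines a point, called
the pin, on each rail and each defect.
\begin{itemize}
\item The line of rail $i$ is given by $(y_i,z_i)$. Its pin is at $x=\ell/2$.
\item Cut $D$ into vertical slabs of width $\delta/3$, and also into horizontal
  slabs of that width, discarding incomplete ones. There are at most $6\ell^{10}$
  slabs. A stray has horizontal or vertical extent at least
  $\delta/\sqrt2>2\delta/3$, so it crosses a slab completely. Its line is filed
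  under one such slab, and its pin is midway across the slab.
\item The line of a cap is filed under one end of a stray that lies on it. Its
  pin is that point.
\item A \emph{cluster} is a connected component of the union of the clustered
  segments. Its leftmost point is an end of one of its segments, called the root.
  This point lies on a rail, a stray or $\partial D$, called the host, and is the
  pin of the root. The lines of the cluster are filed under the host, arranged
  along a rooted ordered spanning tree of the contact graph. The pin of any other
  segment of the cluster is its contact with its parent.
\item On each side we record the long runs and, for each stop, its line and the
  first and last rails that end on it.
\end{itemize}

\emph{Step 3: completing the code.} Assign to rail $j$ the right stop with the
largest $t(\sigma)$ among those with $j\in I(\sigma)$, if there is one. By Lemma
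\ref{lem:nesting}(b), a rail that ends on a right stop is assigned that stop. Flag
rail $j$ if it crosses the line of its assigned stop to the right of $x=\ell/2$.
Do the same on the left. By Lemma \ref{lem:nesting}(c), there are at most $2^J$
possible sets of flags.

Each rail and each defect is now given a \emph{track}. For a defect, this is the
chord of $D$ on its line. For a rail, start from that chord. If the rail has an
assigned right stop and no right flag, cut the chord where it meets the line of
this stop to the right of $x=\ell/2$, if it does. Proceed likewise on the left.
The tracks are determined by the partial code and the flags.

Every rail or defect is contained in its track. Each of its ends is an end of the
track, or an interior point of another rail or defect. Move the pin of each short
defect slightly along its line, so that it is interior to the segment and lies on
no other line. This requires a choice between two directions. The rails and
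defects then form a \emph{layout} in the sense of Appendix \ref{sec:layouts}. This
layout determines the stops, and hence $T'$. Indeed a stop extends along its line
from the end of its first rail, in both directions, until it reaches $\partial D$
or an interior point of a rail or a stray.

The tracks of the rails alone have at most $2^J$ layouts. To see this, sweep
outwards from $x=\ell/2$. Whenever two rails meet, exactly one of them ends, and it
is tangled on that side. Let $g$ be the number of defects. Lemma
\ref{lem:layouts} and the inequality $(m+g)^g/g!\le\ell^ge^{(m+g)/\ell}$ bound the
number of tessellations with a given partial code by
\begin{equation*}
  2^J\cdot2^g\cdot2^J\,\frac{(50(m+g)^2)^g}{(g!)^2}
  \le4^Je^{2m/\ell}\left(\ell^3e^{-\delta}\right)^g .
\end{equation*}
It remains to integrate over partial codes. There is a factor $4^Je^{2m/\ell}$, and
a factor $\ell^3$ for each defect, which includes the factor $e^\delta$ of a short
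one.

\emph{Step 4: defects.} The lines hitting $D$ have mass $\ell+w\le2\ell$. In a
cluster, a line other than the root meets the line of its parent within distance
$\delta$ of the parent's pin. It thus ranges over a set of mass $2\delta$. There are
at most $4^{q-1}$ rooted ordered trees with $q$ vertices. So one cluster on a given
host contributes at most
\begin{equation*}
  \sum_{q\ge2}2\ell\cdot\ell^3\,(8\delta\ell^3)^{q-1}\le1/\ell,
\end{equation*}
and the unordered collection of clusters on that host at most $e^{1/\ell}$. For the
rails and $\partial D$ together this gives $e^{(m+1)/\ell}$.

A stray, with its length, its caps and its clusters, carries a factor of at most
\begin{equation*}
  \ell^3\,e^{\ell-r+1}\,(1+2\ell^4)^2\,e^{1/\ell}\le C\ell^{-39}e^{\ell}.
\end{equation*}
The $q$ strays filed under a slab meet its two sides in the same order, and these
sides have length at most $\ell$. By \eqref{eq:lines}, their lines have mass at most
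$(3\ell^2/(2\delta))^q/(q!)^2$. Since $\sum_qx^q/(q!)^2\le e^{2\sqrt x}$, all strays
together contribute at most
\begin{equation*}
  \exp\left(12\ell^{10}\sqrt{C\ell^{-28}e^{\ell}}\right)\le e^{M/\ell}.
\end{equation*}

\emph{Step 5: stops.} Consider the right side. The long runs are determined by at
most $2m/\ell^2$ boundaries among $m+1$ positions. For $m\ge1$ the number of
possibilities is at most $\ell^{2m/\ell^2}(1+1/\ell)^{m+1}\le e^{3m/\ell}$, and the last
bound also holds for $m=0$.

Fix the long runs and let $A_0$ be the set of the remaining rails. If
$t(\sigma)\ge t_0$, all the rails of $I(\sigma)$ are deep by Lemma
\ref{lem:nesting}(a,b). If $t(\sigma)<t_0$, its first and last rails are not deep.
So either $I(\sigma)$ lies in a long run and $t(\sigma)\ge t_0$, or both extreme
elements of $I(\sigma)$ lie in $A_0$.

Order the stops by decreasing $t(\sigma)$. By Lemma \ref{lem:nesting}(b), they form
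one scheme above $t_0$ on each long run, and one scheme above $0$ on $A_0$. By Lemma
\ref{lem:nesting}(a) and \eqref{eq:deep}, $d_j^+\ge\tilde d_j$ for every $j$. Apply
Lemma \ref{lem:schemes} to each scheme. The long runs produce a factor
$e^{-t_0R^+}$, which cancels the reward. Thus the right stops, with their lengths
and the factor $\exp(t_0R^+-\sum_jd_j^+)$, contribute at most
\begin{equation*}
  \exp\left(m(1+7b+\delta+3/\ell)\right).
\end{equation*}
The same holds on the left.

\emph{Step 6: rails.} By \eqref{eq:lines}, the measure of the lines of the rails is
bounded by $(w^2/(2(\ell-2r)))^m/(m!)^2$ times the law under which $(y_i)$ and $(z_i)$
are two independent ordered uniform samples from $[0,w]$. Collect all the factors
and use $14b\le\ell b^2/2+98/\ell$. The integral of the proposition is at most
\begin{equation*}
  e^{\ell+w+1+M/\ell}\,\frac{e^{Cm/\ell}}{(m!)^2}
  \left(\frac{w^2e^{\ell+2}}{2(\ell-2r)}\right)^m
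  \mean\left[4^Je^{S/8+m\ell b^2}\right].
\end{equation*}
By Lemma \ref{lem:order}, the mean is at most $C\exp(Cm\log\ell/\ell)$. The result
follows since $M^2=w^2e^{\ell+2}/(2\ell)$.
\end{proof}

\begin{corollary}\label{cor:good}
Under \eqref{eq:range} and for large $\ell$, $|\log Z-2M|\le CM\log\ell/\ell$. There
is an event $G$ with $\mu(G^c)\le2e^{-M/\ell}$ on which
\begin{equation}\label{eq:good}
  m\ge\frac M2,\qquad\frac Sm\le\frac{C\log\ell}{\ell},\qquad
  \frac Rm\le\frac{C\log\ell}{\ell\,t_0}.
\end{equation}
\end{corollary}

\begin{proof}
Summing over $m$ gives $Z\le\int e^{t_0R+S/8}d\nu\le e^{2M_1+2M/\ell}$. With
Proposition \ref{prop:lower}, this proves the first claim and shows that
$\int e^{t_0R+S/8}d\mu\le\exp(CM\log\ell/\ell)$. By Markov's inequality,
$t_0R+S/8\le CM\log\ell/\ell$ except with probability $e^{-M/\ell}$. Furthermore
\begin{equation*}
  \sum_{m<M/2}\frac{M_1^{2m}}{(m!)^2}
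  \le\Big(2^{M/2}\sum_{m\ge0}\frac{(M_1/2)^m}{m!}\Big)^2=2^Me^{M_1}.
\end{equation*}
As $1+\log2<7/4$, we get $\mu(m<M/2)\le e^{-M/4}$.
\end{proof}

\section{Cell areas}
\label{sec:areas}

\subsection{The area statistic under the CRTT}

Corollary \ref{cor:good} will bound the heights of the cells. Their lengths are
bounded by the following lemma.

\begin{lemma}\label{lem:void}
Under $\mu$, two given interior points $\xi,\xi'$ of $D$ lie in the same cell with
probability at most $e^{-|\xi-\xi'|}$.
\end{lemma}

\begin{proof}
Let $E_k$ be the set of tessellations with exactly $k$ segments meeting
$[\xi,\xi']$. Take $T\in E_0$ and $k$ lines crossing $[\xi,\xi']$, ordered by their
crossing points. Let each line in turn split the current cell that contains its
crossing point. The result lies in $E_k$. It determines $T$ and the $k$ lines, since
the new segments are those meeting $[\xi,\xi']$. So
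$\nu(E_k)\ge\nu(E_0)|\xi-\xi'|^k/k!$. Sum over $k$.
\end{proof}

\begin{proposition}\label{prop:moment}
For every $\lambda>0$ there is a constant $C_\lambda$ such that, under
\eqref{eq:range} and for $\ell$ large enough in terms of $\lambda$,
\begin{equation*}
  \int\exp\left(\lambda a^2(T)/\zeta\right)\mu(dT)\le C_\lambda .
\end{equation*}
\end{proposition}

\begin{proof}
Suppose first that $G$ occurs. For $0\le i\le m$ put
\begin{equation*}
  \gamma_i=(y_{i+1}-y_i)+(z_{i+1}-z_i)\le\frac wm\,(2\log\ell+S_i).
\end{equation*}
For any partition of $\{0,\ldots,m\}$ into intervals $A_q$,
\begin{equation}\label{eq:strips}
  \sum_q\Big(\sum_{i\in A_q}\gamma_i\Big)^2
  \le\frac{2w^2}{m^2}\Big(4(\log\ell)^2\sum_q|A_q|^2+S^2\Big).
\end{equation}
Cut $D$ into five zones at the abscissae $2t_0$, $r$, $\ell-r$ and $\ell-2t_0$. For a
zone $U$, let $a_U^2$ be the sum of $|c\cap U|^2$ over all cells $c$. By the
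Cauchy-Schwarz inequality, $a^2\le5\sum_Ua_U^2$.

For the two outer zones, $a_U^2\le(2t_0w)^2=4\zeta$.

Next let $U$ be the zone $\ell-r\le x\le\ell-2t_0$. By \eqref{eq:deep}, the rails that
are not deep cross it completely. They cut $U$ into strips, and they cut
$\{0,\ldots,m\}$ into corresponding intervals $A_q$. Strip $q$ has area at most
$2r\sum_{i\in A_q}\gamma_i$, and each set $c\cap U$ lies in a single strip. The
intervals arising from long runs have total size at most $2R$. Each of the others
has size at most $2\ell^2$. Hence $\sum_q|A_q|^2\le2\ell^2(m+1)+4R^2$. By \eqref{eq:good}
and \eqref{eq:strips},
\begin{equation*}
  a_U^2\le Cr^2w^2\left(\frac{\ell^2(\log\ell)^2}{M}
  +\frac{(\log\ell)^4}{\ell^2t_0^2}+\frac{(\log\ell)^2}{\ell^2}\right)\le C\zeta .
\end{equation*}
The zone $2t_0\le x\le r$ is symmetric.

Finally let $U$ be the central zone. The rails cut it into strips of heights at most
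$\gamma_i$. Applying \eqref{eq:strips} to singletons gives
$\sum_i\gamma_i^2\le Cw^2(\log\ell)^2/\ell^2$. The quantity $a_U^2$ is the Lebesgue
measure of the pairs of points of $U$ that lie in the same cell. Let $X_h$ be the
measure of the pairs of points of $D$ that lie in the same cell at distance more
than $h$. Then
\begin{equation*}
  a_U^2\le X_h+\sum_i\ell\gamma_i\cdot2h\gamma_i\le X_h+C\zeta h/\log\ell .
\end{equation*}

By Lemma \ref{lem:void} and Markov's inequality,
$\mu(X_h>\zeta)\le(\ell w)^2e^{-h}/\zeta\le\ell^3e^{-h}$. Take $h=(3+x)\log\ell$ and add up
the five zones. For an absolute constant $C_1$,
\begin{equation*}
  \mu\left(G\cap\{a^2>C_1(1+x)\zeta\}\right)\le\ell^{-x}\qquad\text{for all }x\ge0 .
\end{equation*}
So the integral over $G$ is at most $2e^{\lambda C_1}$ once $\log\ell\ge2\lambda C_1$.
On $G^c$ we use $a^2/\zeta\le(\ell w)^2/\zeta\le\ell^3$. The integral over $G^c$ is then at
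most $2\exp(\lambda\ell^3-M/\ell)$, which tends to zero.
\end{proof}

\subsection{From the CRTT to the area model}

\begin{proof}[Proof of Proposition \ref{prop:main}]
After the dilation of Section \ref{sec:conventions}, we have $|H|\le B'a^2$, where
$B'$ depends only on $B$. Means are taken under $\mu$, and implied constants depend
only on $B$. Put $Y=a^2(\mathbf{T})/\zeta$. Since $\zeta\le1$, convexity gives
\begin{equation*}
  |e^{-H}-1|\le e^{B'\zeta Y}-1\le\zeta e^{B'Y}.
\end{equation*}
By Proposition \ref{prop:moment}, $\var e^{-H}=O(\zeta^2)$. By the same proposition
and Jensen's inequality, $\mean e^{-H}\ge\exp(-B'\mean Y)$ is bounded away from zero.
The density $f=e^{-H}/\mean e^{-H}$ of the Gibbs model therefore satisfies
\begin{equation*}
  \mean[f\log f]\le\mean[(f-1)^2]=O(\zeta^2),\qquad
  \mean\left[f\cdot(a^2)^2\right]
  \le\zeta^2\,\frac{\mean[Y^2e^{B'Y}]}{\mean e^{-H}}=O(\zeta^2).
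\end{equation*}
These are the two required bounds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:constant}]
The estimate of $\log Z$ is in Corollary \ref{cor:good}. Fix $s\in\mathbb{R}$. A
rectangle that comes from Condition \ref{cond:domain} still satisfies
\eqref{eq:range} after a further dilation by $e^{s/\ell}$. This dilation multiplies
the mass of the tessellations with $n$ segments by $e^{sn/\ell}$, and it multiplies
$M$ by $e^{s/2}+o(1)$. Hence
\begin{equation*}
  \log\int e^{sn(T)/\ell}\,\mu(dT)=2M\left(e^{s/2}-1+o(1)\right).
\end{equation*}
Chernoff's bound, with $s$ small and of either sign, gives
$n(\mathbf{T})/(\ell M)\to1$ in $\mu$-probability. By Proposition \ref{prop:main} and
Pinsker's inequality, the same holds under the area model.
\end{proof}

\section{Conclusion}

On each bounded domain the area model is identifiable, and by \cite{pseudo} its mean
log-pseudolikelihood has a strict maximum at the true parameter. This report shows
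that this property cannot be strengthened to consistency along all increasing
sequences of convex domains that exhaust the plane. On the rectangles of Condition
\ref{cond:domain}, the distributions for different values of $\theta_2$ merge, and
even $o(\zeta^{-2})$ independent replicates do not separate them. A consistency theory
has to restrict the domains or change the model.

The result is asymptotic and its constants are large. It does not contradict the
simulations of \cite{pseudo}, which concern small squares. It also says nothing on
models with an additional angle or length term, and the rate $\zeta^2$ is not claimed
to be optimal.

Whether $\theta_2$ can be estimated consistently on growing squares remains open. When
$w$ is much larger than $\sqrt\ell$, a diagonal exceeds the length of the rectangle by
an unbounded amount. The slope term $\ell b^2$ in the proof of Proposition
\ref{prop:upper} is then no longer negligible, and the argument no longer shows that
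the rails spread evenly over the domain.

\appendix

\section{Segments through prescribed points}
\label{sec:layouts}

Consider finitely many closed segments, called tracks, each with an interior point
called its pin. Suppose that no two tracks are aligned, that no three meet, and that
no end or pin of a track lies on another track. A \emph{layout} is a choice of one
subsegment in each track such that
\begin{itemize}
\item each subsegment contains its pin in its relative interior;
\item the relative interiors are pairwise disjoint;
\item each end is an end of the track or an interior point of another subsegment.
\end{itemize}
The next lemma uses the low-degree deletion argument of \cite{santos,abp}, applied
here to only a part of the segments.

\begin{lemma}\label{lem:layouts}
Let $g$ among $N$ tracks be distinguished. The number of layouts of all $N$ tracks is
at most $(50N^2)^g/(g!)^2$ times the number of layouts of the $N-g$ others.
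\end{lemma}

\begin{proof}
Let $s$ be a segment of a layout. Delete $s$. Then extend the segments that ended on
it, one at a time in a fixed order, each until it meets another segment or the end
of its track. The result is a layout of the remaining tracks.

The old layout is determined by the new one, the track of $s$, and the numbers
$h,h'$ of segments that ended on $s$ on each side of its pin. Indeed, the only
segments of the new layout that meet $s$ are the extended ones and those on which
$s$ ended. Walk along the track from the pin, on the side corresponding to $h$. The
first $h$ segments met are extended ones. The next segment met, or the end of the
track, marks the end of $s$. Do the same on the other side. Then cut each extended
segment at $s$ and keep the part that contains its pin.

Let $f(i)$ be the largest number of layouts of the $N-g$ other tracks together with
$i$ distinguished ones. A layout has at most $2N$ ends. So at least $i/2$ of its
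distinguished segments receive at most $4N/i$ ends each. Counting the pairs formed by
a layout and such a segment gives
\begin{equation*}
  \frac i2\,f(i)\le i\left(1+\frac{4N}{i}\right)^2f(i-1).
\end{equation*}
Thus $f(i)\le50(N/i)^2f(i-1)$. Multiply over $i=1,\ldots,g$.
\end{proof}

\section{An exponential moment for uniform order statistics}
\label{sec:order}

\begin{lemma}\label{lem:order}
Let $(y_i)$ and $(z_i)$ be two independent ordered uniform samples of size $m$ from
$[0,w]$, and define $b$, $S$ and $J$ as in Section \ref{sec:rails}. Under
\eqref{eq:range} and for large $\ell$, we have for every $m\ge0$
\begin{equation*}
  \mean\left[4^Je^{S/8+m\ell b^2}\right]\le C\exp(Cm\log\ell/\ell).
\end{equation*}
\end{lemma}

\begin{proof}
Assume $m\ge1$. By H\"older's inequality and symmetry, it suffices to bound the means
of $e^{4m\ell b^2}$, $e^{S/2}$ and $256^{J^+}$.

\emph{Slopes.} Put $\Delta_y=\max_{1\le i\le m}|y_i/w-i/m|$ and define $\Delta_z$
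likewise. The Dvoretzky-Kiefer-Wolfowitz inequality \cite{massart} gives
$\Pr(\Delta_y>x)\le2e^{-2mx^2}$ for all $x>0$. So $\mean e^{m\Delta_y^2}\le3$. We have
$b\le w(\Delta_y+\Delta_z)/(\ell-2r)$ and $w^2/\ell\to0$. Hence
$4\ell b^2\le\Delta_y^2+\Delta_z^2$ for large $\ell$, and $\mean e^{4m\ell b^2}\le9$.

\emph{Spacings.} Write $(y_{i+1}-y_i)/w=V_i/\Gamma$, where $V_0,\ldots,V_m$ are
independent standard exponential variables with sum $\Gamma$. The spacings are
independent of $\Gamma$. Moreover $\Pr(\Gamma\ge m)\ge1/2$, because $m$ is a median of
the Poisson law with mean $m$. On that event $mV_i/\Gamma\le V_i$. Since
$\mean\exp((V_i-\log\ell)_+/2)=1+1/\ell$, the two samples together give
\begin{equation*}
  \mean e^{S/2}\le4(1+1/\ell)^{2m+2}.
\end{equation*}

\emph{Tangled rails.} Put $\epsilon=r/(\ell-2r)$. Line $i$ has height
$z_i+\epsilon(z_i-y_i)$ at $x=\ell$. So a reversed pair $i<k$ satisfies
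$z_k-z_i\le\epsilon(y_k-y_i)$. Let $A$ be the union of the intervals
$\{i,\ldots,k-1\}$ over all reversed pairs. Then $J^+\le2|A|$. A minimal subfamily of
these intervals with union $A$ covers each index at most twice. Therefore
\begin{equation}\label{eq:tangle}
  \sum_{j\in A}(z_{j+1}-z_j)\le2\epsilon\sum_{j\in A}(y_{j+1}-y_j).
\end{equation}
Now fix a set $A$ with $q\ge1$ elements. Spacings are exchangeable. So the two sums,
divided by $w$, are independent copies of the $q$th smallest of $m$ uniform variables
on $[0,1]$. This variable $W$ satisfies
\begin{equation*}
  \Pr(W\le x)\le\binom mqx^q,\qquad
  \mean W^q=\frac{q(q+1)\cdots(2q-1)}{(m+1)\cdots(m+q)}.
\end{equation*}
Hence \eqref{eq:tangle} has probability at most
$(2\epsilon)^q\binom{2q-1}{q}\le(8\epsilon)^q$. Summing over all sets $A$ gives
\begin{equation*}
  \mean256^{J^+}\le\left(1+8\cdot256^2\epsilon\right)^m
  \le\exp(Cm\log\ell/\ell).\qedhere
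\end{equation*}
\end{proof}

\end{document}
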